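\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aver}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Separable Estimation of Qubit Mixed States:\\
a Short Proof of the Sharp Fidelity Bound and of the Collective Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagan, Ballester, Gill, Mu\~noz-Tapia and Romero-Isart found that the
best mean fidelity for separable measurements on $N$ copies of a
mixed qubit with $d=2,3$ unknown parameters is $1-d^2/(4N)+o(1/N)$,
that one adaptive step attains it, and that collective measurements
do better. We give a short, self-contained proof. The bound follows
from averaging the divergence of one vector field, and attainability
from the first four moments of a coin toss. The proof covers every
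prior that has a density.
\end{abstract}

\maketitle

A joint measurement on many copies of a mixed qubit can identify the
state more accurately than any separable measurement, and the
advantage survives however large the sample is. Bagan {\em et
al.}~\cite{source} quantified this in terms of mean fidelity. They
(I) bounded the fidelity of all separable protocols, strictly below
the collective optimum, and (II) reached their bound with von Neumann
measurements on single copies, adapted only once.

Their argument for (I) combines the Gill--Massar
inequality~\cite{gillmassar}, a multivariate van Trees inequality
applied to smooth minorants of the
prior~\cite{gilllevit,collective,gill}, and the asymptotics of the
optimal collective measurement~\cite{collective}. Their argument for
(II) uses normal approximations, angular expansions that are singular
at the center of the Bloch ball, and the asymptotics of a separate
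purity estimation problem~\cite{purity}. Later work tested adaptive
tomography in the laboratory~\cite{mahler,hou} and proved worst-case
rates of order $1/N$ without the sharp
constant~\cite{acharya,flammia}. A recent Bayesian Gill--Massar
bound~\cite{zhao} is exact for one qubit, but does not address
separable measurements on large samples.

In this letter we prove (I) and (II) without assuming any of these
results. Two choices keep the proof short. In (I) we damp large
estimation errors before integrating by parts. The resulting
divergence is uniformly bounded, so the prior needs no smoothness or
boundary condition. In (II) we keep the measurements of~\cite{source}
but take as our guess the vector of sample means, projected onto the
Bloch ball. No angle or purity is estimated separately, and only one
square root remains to be controlled.

We first fix the notation. The state is
$\rho=(\openone+\vec r\cdot\vec\sigma)/2$, where $\vec r$ lies in the
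unit ball of $\mathbb R^d$: the whole Bloch ball for $d=3$, its
equatorial disk for $d=2$. Put
\[
r=|\vec r\,|,\qquad s=\sqrt{1-r^2},\qquad {\bf r}=(s,\vec r\,),
\]
so that $\bf r$ lies on the upper half of the unit sphere
$\mathbb S^d$. A measurement $\{O_\chi\}$ gives the outcome $\chi$
with probability $p_\chi=\tr[O_\chi\rho^{\otimes N}]$, whereupon we
guess a state ${\bf R}_\chi$ on the same hemisphere. The fidelity of
two qubit states is $f=(1+{\bf r}\cdot{\bf R}_\chi)/2$~\cite{hubner}.
We write $\E$ for the average over outcomes at fixed $\vec r$, and
$\aver{\cdots}$ for the average over the prior. The mean fidelity
$F=\aver{\E f}$ then satisfies
\begin{equation}\label{fidelity}
1-F=\tfrac14\aver{\E|{\bf R}-{\bf r}|^2}=\tfrac12\aver{\E\ell},
\quad \ell_\chi=1-{\bf r}\cdot{\bf R}_\chi .
\end{equation}
Its suprema over separable and over all protocols are denoted by
$F^{\rm sep}$ and $F^{\rm max}$. The letter $C$ stands for absolute
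constants, which may change from line to line.

We assume only that the prior has a density on the ball. This
includes all the isotropic priors of~\cite{source}, whatever their
radial density $w(r)$, and in particular the Bures prior
$w(r)\propto r^{d-1}/s$. Pure states have probability zero, so we
take $s>0$ throughout.

For comparison, the collective optimum for sufficiently regular
isotropic priors is known~\cite{collective}: $N(1-F^{\rm max})$ tends
to $(3+2\aver r)/4$ for $d=3$ and to $1/2$ for $d=2$. We neither use
nor rederive these values.

What we do need are the moments of ordinary tomography. Measure the
spin along each of $d$ orthonormal axes of $\mathbb R^d$, on $n$
copies per axis. Let $X_i$ be the mean of the outcomes $\pm1$ along
axis $i$, and let $\vec e=\vec X-\vec r$. The $e_i$ are independent
and centered, with variances $(1-r_i^2)/n$. Each is an average of $n$
independent, bounded, centered variables, so $\E e_i^4\le C/n^2$.
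Hence
\begin{equation}\label{moments}
n\E|\vec e\,|^2=d-r^2,\qquad \E|\vec e\,|^4\le C/n^2 .
\end{equation}
Moreover $n\E(\vec r\cdot\vec e\,)^2=r^2-\sum_i r_i^4$. If $r_\perp$
is the distance from $\vec r$ to the first axis, then
$(r^2-r_\perp^2)^2\le\sum_i r_i^4\le r^4$, and therefore
\begin{equation}\label{radial}
r^2s^2\le n\E(\vec r\cdot\vec e\,)^2\le r^2s^2+2r_\perp^2 .
\end{equation}

We now turn to (I), whose precise form is as follows. {\em For every
prior with a density,}
\begin{equation}\label{gap}
\liminf_{N\to\infty}N(1-F^{\rm sep})\ge\frac{d^2}{4}
>\limsup_{N\to\infty}N(1-F^{\rm max}).
\end{equation}
Gradients and divergences below are taken on the open hemisphere. The
only geometry required is that a linear function
$h={\bf a}\cdot{\bf r}$ on $\mathbb S^d$ obeys
\begin{equation}\label{sphere}
|\nabla h|^2=|{\bf a}|^2-h^2,\qquad \dv\nabla h=-d\,h .
\end{equation}

Consider any separable protocol. Splitting each $O_\chi$ into its
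product terms, with the same guess for all of them, leaves $F$
unchanged. We may thus assume that
$O_\chi=c_\chi\bigotimes_{k=1}^N(\openone+\vec a_{\chi k}\cdot\vec\sigma)$,
with $c_\chi>0$ and $|\vec a_{\chi k}|\le1$. The outcome
probabilities add up to one even if the qubits are in different
states:
\begin{equation}\label{complete}
\sum_\chi c_\chi\prod_{k=1}^N(1+\vec a_{\chi k}\cdot\vec r^{\,(k)})=1 .
\end{equation}
(For continuous outcomes, $\sum_\chi c_\chi$ is an integral against a
probability measure. All derivatives used below are bounded uniformly
in $\chi$ and may be taken under it.)

Write $t_k=\vec a_{\chi k}\cdot\vec r$, so that
$p_\chi=c_\chi\prod_k(1+t_k)>0$. Then
\begin{equation}\label{gm}
\sum_\chi\frac{|\nabla p_\chi|^2}{p_\chi}
=\sum_{j,k}\sum_\chi p_\chi
\frac{\nabla t_j\cdot\nabla t_k}{(1+t_j)(1+t_k)}\le N .
\end{equation}
Indeed, for $j\ne k$ the inner sum vanishes, as one sees by
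differentiating~\eqref{complete} in $\vec r^{\,(j)}$ and
$\vec r^{\,(k)}$. For $j=k$ we have $|\nabla t_k|^2\le1-t_k^2$
by~\eqref{sphere}, so the inner sum is at most
$\sum_\chi p_\chi(1-t_k)/(1+t_k)$. This equals one, being the total
probability when the $k$th Bloch vector is reversed.
Equation~\eqref{gm} is the qubit case of the inequality of Gill and
Massar~\cite{gillmassar}, who also reduce it to single-copy terms.

Now fix $\varepsilon>0$, put $\lambda=\varepsilon N$, and define the
vector fields
\[
Y_\chi=e^{-\lambda\ell_\chi}\nabla\ell_\chi,\qquad
B=\sum_\chi p_\chi Y_\chi .
\]
Up to a sign, $B$ is the bias of the guess with large errors damped.
By~\eqref{sphere}, $|\nabla\ell|^2\le2\ell$ and
\[
\dv Y=e^{-\lambda\ell}\left[d(1-\ell)-\lambda|\nabla\ell|^2\right].
\]
Since $0\le\ell\le2$, while $1-x\le e^{-x}\le1$ and $xe^{-x}\le1/2$
for $x\ge0$, we get
\begin{gather*}
|Y|^2\le\min(2\ell,1/\lambda),\qquad |\dv Y|\le d+1,\\
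\dv Y\ge d-[d+(d+2)\lambda]\,\ell .
\end{gather*}
In $\dv B=\E\dv Y+\sum_\chi\nabla p_\chi\cdot Y_\chi$, the last sum
has modulus at most $(N\E|Y|^2)^{1/2}$, by~\eqref{gm} and the Schwarz
inequality. Consequently
\begin{gather}
|B|\le(\varepsilon N)^{-1/2},\qquad
|\dv B|\le d+1+\varepsilon^{-1/2},\label{small}\\
\dv B\ge d-[d+(d+2)\varepsilon N]\,\E\ell-\sqrt{2N\E\ell}\,.
\label{div}
\end{gather}

The bounds~\eqref{small} force $\aver{\dv B}\to0$, as in the
Riemann--Lebesgue lemma. Let $u$ be the density of the prior on the
open hemisphere, and $v$ a smooth function of compact support there.
Writing $u=v+(u-v)$ and integrating the first term by parts gives
\[
|\aver{\dv B}|\le\frac{\int|\nabla v|}{\sqrt{\varepsilon N}}
+(d+1+\varepsilon^{-1/2})\int|u-v| .
\]
The last integral can be made arbitrarily small by the choice of $v$,
and for fixed $v$ the first term tends to zero.

Take any sequence of separable protocols for which
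$\kappa=\liminf N(1-F)$ is finite. Along a subsequence,
$N\aver{\E\ell}\to2\kappa$. Averaging~\eqref{div} over the prior and
using the concavity of the square root, we obtain in the limit
\[
0\ge d-2(d+2)\varepsilon\kappa-2\sqrt\kappa .
\]
Letting $\varepsilon\to0$ gives $\kappa\ge d^2/4$, the first
inequality in~\eqref{gap}. Integration by parts combined with the
Schwarz inequality is the mechanism of van Trees's
bound~\cite{gilllevit} and of its versions on
manifolds~\cite{manifold}. Our damping is related to Brown's
information inequality for truncated loss~\cite{brown}.

For the second inequality in~\eqref{gap} it is enough to measure the
copies in pairs and count singlets, as in the closely related
measurements of~\cite{gillmassar,vidal,zhu}. Discarding fewer than
$2d$ copies, let $N=dn$ with $n$ even. Perform tomography along fixed
axes, but measure each pair in the basis $|{+}{+}\rangle$,
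$|{-}{-}\rangle$, $(|{+}{-}\rangle\pm|{-}{+}\rangle)/\sqrt2$ of its
axis. This reveals the sum of the two spins, so $\vec X$ has the same
law as before. It also detects the singlet, which has probability
$\det\rho=s^2/4$ and spin sum zero. Let $T$ be four times the
fraction of singlets among the $N/2$ pairs, and $e_0=(T-s^2)/(2s)$.
Then $\E e_0=0$ and
\begin{equation}\label{singlet}
N\E e_0^2=2-s^2/2,\qquad N\E(e_0\vec e\,)=-s\vec r .
\end{equation}
We guess ${\bf R}={\bf X}/|{\bf X}|$, where ${\bf X}=(\sqrt T,\vec X)$
(any guess will do if ${\bf X}=0$). Since
$|{\bf R}-{\bf r}|\le2|{\bf X}-{\bf r}|$ and $|\sqrt T-s|\le2|e_0|$,
we have $N\E|{\bf R}-{\bf r}|^2\le C$ for all states. At fixed
$\vec r$, Taylor expansion in ${\bf e}=(e_0,\vec e\,)$ gives
\[
|{\bf R}-{\bf r}|^2=|{\bf e}|^2-({\bf r}\cdot{\bf e})^2+O(|{\bf e}|^3).
\]
This holds for all outcomes, because the left side is bounded, and
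fourth moments give $\E|{\bf e}|^3=O(N^{-3/2})$. By~\eqref{moments},
\eqref{radial} and~\eqref{singlet}, the limit of
$N\E|{\bf R}-{\bf r}|^2$ is at most
\begin{multline*}
d(d-r^2)+r^2(2-s^2/2)+2r^2s^2-d\,r^2s^2\\
\le d^2-r^2s^2/2 .
\end{multline*}
Bounded convergence now yields
$\limsup N(1-F^{\rm max})\le d^2/4-\aver{r^2s^2}/8<d^2/4$, which
completes the proof of~(I).

We come to (II), the main result of~\cite{source}. {\em For every
prior with a density there is a protocol of single-copy von Neumann
measurements, adapted once, with}
\begin{equation}\label{main}
F=1-\frac{d^2}{4N}+o(1/N).
\end{equation}
The protocol follows the two-step design
of~\cite{bng,gillmassar,source}. The first step is tomography along
fixed axes with $m$ copies per axis, where $m\to\infty$ and
$m/N\to0$; we choose $m$ at the end. Call its result $\vec X_0$. The
second step is tomography with $n=\lfloor N/d\rfloor-m$ copies per
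axis, in a frame whose first axis passes through $\vec X_0$ (any
frame if $\vec X_0=0$). From its result $\vec X=\vec r+\vec e$ we
form the standard projected estimate~\cite{smolin}
\[
\vec R=\frac{\vec X}{\max(1,|\vec X|)},\qquad
{\bf R}=(S,\vec R),\quad S=\sqrt{1-|\vec R|^2}.
\]
From here on $\E$ averages over both steps, and $N$ is large enough
that $n\ge m$.

Let $\delta=|S-s|$. Projection onto the ball does not increase the
distance to $\vec r$, so~\eqref{fidelity} and~\eqref{moments} give
\[
4n(1-F)\le d-\aver{r^2}+\aver{n\E\delta^2}.
\]
Since $N/n\to d$, and in view of~\eqref{gap}, Eq.~\eqref{main} will
follow from
\begin{equation}\label{goal}
\limsup_{N\to\infty}\,\aver{n\E\delta^2}\le\aver{r^2}.
\end{equation}

We compare $\delta$ with
\[
D=\bigl||\vec X|^2-r^2\bigr|
=\bigl|2\vec r\cdot\vec e+|\vec e\,|^2\bigr| .
\]
We have $\delta(S+s)=\bigl||\vec R|^2-r^2\bigr|\le D$, and $S+s$ is
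at least as large as each of $\delta$, $s$ and $2s-\delta$. Therefore
\begin{equation}\label{three}
\delta^2\le D,\qquad \delta^2\le\frac{D^2}{s^2},\qquad
\delta^2\le\frac{D^2}{4s^2}+\frac{3D^3}{4s^4}.
\end{equation}
To get the third bound, square $2s\delta\le D+\delta^2$ and use the
other two.

Adaptivity enters at a single point. Because $\vec X_0$ lies on the
first axis, $r_\perp\le|\vec X_0-\vec r\,|$, whence
$\E r_\perp^2\le d/m$. Applying~\eqref{radial} conditionally on the
first step gives $n\E(\vec r\cdot\vec e\,)^2\le r^2s^2+2d/m$. With
\eqref{moments} we conclude that
\begin{equation}\label{D}
\sqrt{n\E D^2}\le2rs+\frac{C}{\sqrt m},\qquad
\E D^3\le\frac{C}{n^{3/2}} .
\end{equation}
Here we used the triangle inequality in $L^2$ for the first bound,
and $D\le(1+\sqrt d\,)|\vec e\,|$ for the second.

Insert~\eqref{D} in~\eqref{three}. The third bound shows that
$\limsup n\E\delta^2\le r^2$ at each fixed $\vec r$. The second shows
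that $n\E\delta^2\le C$ wherever $s^2\ge1/m$. By dominated
convergence, this region contributes at most $\aver{r^2}+o(1)$ to
$\aver{n\E\delta^2}$. In the remaining shell of almost pure states,
the first two bounds give
\begin{equation}\label{shell}
n\E\delta^2\le C\min\left(\sqrt{\frac nm},\,\frac1{ms^2}\right),
\qquad s^2<\frac1m .
\end{equation}

It remains to choose $m$ so that the shell contributes $o(1)$. For an
arbitrary prior, let $q_N$ be the probability that $s^2<N^{-1/2}$,
which tends to zero, and take
\[
m=\lceil\sqrt N+q_NN\rceil .
\]
Then $m\to\infty$ and $m/N\to0$. The shell has probability at most
$q_N$, so it contributes at most $Cq_N\sqrt{N/m}\le C\sqrt{q_N}\to0$.
This proves~\eqref{goal}, and with it~(II).

For the Bures prior one can take a power of $N$ instead. There
$w(r)\,|dr|\propto r^{d-2}|ds|$, so $s$ has a bounded density. The
minimum in~\eqref{shell} integrates over $s>0$ to $2(n/m^3)^{1/4}$.
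Hence~\eqref{main} holds for a first step of order $N^\alpha$ copies
with any $1/3<\alpha<1$. This contains the range $2/3<\alpha<1$
obtained in~\cite{source} with a different processing of the same
data.

In summary, the separable bound $d^2/(4N)$ follows from the
normalization~\eqref{complete} and one integration by parts. Sample
means in a once-rotated frame attain it, by the three elementary
inequalities~\eqref{three}, and counting singlets on pairs of copies
already beats it. None of these steps requires the prior to be smooth
or isotropic.

\end{document}
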